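\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\vmin}{\operatorname{vol}_{\min}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Multi-dimensional Switching Cost Aware Rounding:\\ A Linear-time Approximation Scheme and NP-hardness}
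\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The switching cost aware rounding problem (SCARP) asks for the cheapest binary
control within a given tolerance of a relaxed control. For a fixed number of
modes it is a shortest path problem in one dimension, while its complexity in
higher dimensions has been open. We prove that it is strongly NP-hard on uniform
planar grids with two modes, and that it has a linear-time approximation scheme
in every fixed dimension. On uniform dyadic grids, the scheme finds a feasible
control whose cost is at most $1+\eps$ times the optimum, in a time that does
not depend on the tolerance. On non-uniform dyadic grids, the same holds either
with a runtime factor that is quasi-polynomial in the ratio of the cell volumes
or with a tolerance enlarged by the factor $1+\eps$. For planar grids and a
tolerance of boundedly many finest cells, the runtime on $N$ cells is
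$2^{O(1/\eps)}N$. This dependence on $\eps$ is optimal under the gap exponential
time hypothesis.
\end{abstract}

\section{Introduction}
We study the rounding step of the combinatorial integral approximation
\cite{sager2011,kirches2021}, a method for mixed-integer optimal control
problems of the form
\begin{gather}\label{eq:p}
\inf_\omega\ j(S(\omega))\quad\text{s.t.}\quad
\omega(x)\in\{e_1,\ldots,e_M\}\text{ for a.e.\ }x\in\Omega. \tag{P}
\end{gather}
Here $\Omega\subset\R^d$, the unit vectors $e_i\in\R^M$ represent $M$ modes, and
$S$ is the solution operator of a differential equation. The method first
optimizes over the convex hull of the modes, which gives a relaxed control
$\alpha$. It then chooses an ordered grid $\TT=(T_1,\ldots,T_N)$ and a cellwise
constant binary control $\omega$ such that
\begin{gather}\label{eq:tol}
d^{\TT}(\alpha,\omega)\coloneqq\max_{1\le n\le N}
\Big\|\int_{T_1\cup\dots\cup T_n}(\alpha-\omega)\dd x\Big\|_\infty\le\Delta .
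\end{gather}
For suitably ordered grids and under a compactness assumption on $S$, the
objective values of these controls tend to that of $\alpha$ as $\Delta\to0$
\cite{manns2020,kirches2021}. Since \eqref{eq:tol} permits rapid oscillations,
switching cost aware rounding (SCARP) selects a solution of \eqref{eq:tol} that
minimizes the weighted area of the interfaces between the modes.

Bestehorn, Hansknecht, Kirches, and Manns \cite{bestehorn1d} solve SCARP on
equidistant one-dimensional grids as a shortest path problem. Their runtime is
linear in $N$ if $M$ and the ratio of $\Delta$ to the cell volume are fixed.
Complexity results for one dimension and variable $M$ are given in
\cite{bestehornkirches}. For $d\ge2$, the constraints follow the order of the
cells, whereas the objective couples cells that are far apart in this order. The
exact graph algorithm in \cite{bestehorn2d} becomes intractable on grids of
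medium size, and the heuristics given there have no approximation guarantee.

The starting point of this article is \cite{source}, where the same authors
point out that no algorithm polynomial in $N$ is known for fixed $M$. They shrink
the integer programs by non-uniform grid refinement and strengthen them by cuts.
Their best configuration still leaves duality gaps between $17\,\%$ and
$131\,\%$ after one hour. To our knowledge, neither hardness nor an approximation
scheme has been established for multi-dimensional SCARP with fixed $M$. For a
related trust-region subproblem, Manns and Severitt \cite{severitt} prove
hardness conditional on that of a minimum bisection problem. Their problem has
linear cell costs and a single knapsack constraint in place of \eqref{eq:tol}.

\paragraph{Contribution}
We consider the grids that arise from a cube by repeated bisection of cells
along all axes, as in \cite[Section 4.1]{source}, with any order that is
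conserved by refinement. We fix $d\ge2$, $M$, and switching costs that satisfy
the triangle inequality.
\begin{enumerate}
\item On uniform grids and for every $\Delta$, a feasible control of cost at
most $1+\eps$ times the optimum can be computed with $2^{O(\eps^{-2d})}N$
operations. On non-uniform grids, the same bound suffices for the tolerance
$(1+\eps)\Delta$. Keeping the tolerance $\Delta$ costs a further factor
$2^{O(\eps^{1-d}\log^d\varrho)}$, where $\varrho$ is at most the ratio of the
largest to the smallest cell volume (Theorem~\ref{thm:main}).
\item If $\Delta$ is a bounded multiple of the smallest cell volume, then
$2^{O(\eps^{1-d})}N$ operations suffice on every non-uniform grid, with the
tolerance $\Delta$ (Theorem~\ref{thm:core}).
\item A grid with $O_\eps(1/\Delta)$ cells attains the infimum of the cost over
\emph{all} dyadic grids up to a factor $1+\eps$ and an additive term
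$\eps\Delta^{1-1/d}$. Such a control can be computed with $O_\eps(1/\Delta)$
operations (Corollary~\ref{cor:gridfree}).
\item SCARP is strongly NP-hard for two modes and unit costs on uniform grids
(Theorem~\ref{thm:hard}). For $d=2$, the dependence on $\eps$ in the second item
is optimal under the gap exponential time hypothesis (Corollary~\ref{cor:eth}).
\end{enumerate}

The algorithms are deterministic. They build on the shifting technique of Baker
\cite{baker} and of Hochbaum and Maass \cite{hochbaum}, and on coarse boundary
data in the spirit of Arora's portals \cite{arora}. Shifting does not apply
directly, because \eqref{eq:tol} is a chain of hard constraints that passes
through all cells and cannot be cut. Our main tool is a partition of the grid
hyperplanes such that the removal of any one class leaves bounded treewidth even
though the whole chain is kept. The second tool is a coarsening of controls that
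almost preserves their cost and preserves \eqref{eq:tol} exactly.

\paragraph{Structure of the Remainder}
Section~\ref{sec:notation} fixes the setting and collects geometric estimates.
Section~\ref{sec:core} gives the decomposition algorithm.
Section~\ref{sec:coarse} removes its dependence on the tolerance.
Section~\ref{sec:hard} contains the lower bounds.

\section{Notation and Preparations}\label{sec:notation}
Let $\Omega=[0,1)^d$ with $d\ge2$, let $\lambda$ be the Lebesgue measure, and let
$[n]=\{1,\ldots,n\}$. A \emph{dyadic number} is an integer power of two. A
\emph{dyadic cube} is a set $h(z+[0,1)^d)\subset\Omega$ with $h$ dyadic and
$z\in\Z^d$. It has $2^d$ \emph{children} of side $h/2$. The unit vectors of
$\R^d$ are $v_1,\ldots,v_d$.

\begin{definition}
A \emph{dyadic order} consists of an ordering of the children of every dyadic
cube. It induces a linear order on every family of disjoint dyadic cubes. A
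\emph{dyadic grid} $\TT=(T_1,\ldots,T_N)$ is a partition of $\Omega$ into dyadic
cubes, listed in this order. Its largest and smallest cell volumes are
$\vol(\TT)$ and $\vmin(\TT)$. For dyadic $h\le1$, the grid $\TT[h]$ is obtained
by merging all cells of side less than $h$ into dyadic cubes of side $h$.
\end{definition}

The Hilbert and Morton orders are examples. We fix a dyadic order throughout.
An \emph{initial segment} is the union of the first $n\ge0$ cells of a dyadic
grid. Initial segments are nested, and $\Omega_t$ denotes the one of volume $t$.
An \emph{interval} is a difference of two initial segments. Every dyadic cube is
an interval.

A \emph{relaxed control} is a measurable function
$\alpha:\Omega\to\operatorname{conv}\{e_1,\ldots,e_M\}$. A \emph{control on
$\TT$} is a function $\omega:\Omega\to\{e_1,\ldots,e_M\}$ that is constant on
each cell. A \emph{step control} is a control on some dyadic grid. We identify
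the value $e_i$ with the mode $i$. For relaxed controls we use the pseudometric
\[ D(\alpha,\beta)\coloneqq\sup_t\Big\|\int_{\Omega_t}(\alpha-\beta)\dd x\Big\|_\infty . \]
If $\omega$ is a control on $\TT$, then no component of $\alpha-\omega$ changes
sign within a cell. Hence $D(\alpha,\omega)=d^\TT(\alpha,\omega)$. Moreover,
\begin{gather}\label{eq:interval}
\Big\|\int_I(\alpha-\omega)\dd x\Big\|_\infty\le2D(\alpha,\omega)
\quad\text{for every interval }I.
\end{gather}

An interface between the modes $i$ and $i'$ costs $c(i,i')$ per unit area. We
assume that $c$ is a metric on $[M]$, scaled such that $1\le c(i,i')\le\bar c$
for $i\ne i'$. The experiments in \cite{source} use equal costs. The problem is
\begin{gather}\label{eq:scarp}\tag{SCARP}
\begin{aligned}
\min_\omega\quad&J(\omega)\coloneqq\sum_{n<n'}c(\omega|_{T_n},\omega|_{T_{n'}})\,
\Ha^{d-1}(\overline{T_n}\cap\overline{T_{n'}})\\
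\text{s.t.}\quad&\omega\text{ is a control on }\TT\text{ and }D(\alpha,\omega)\le\Delta,
\end{aligned}
\end{gather}
and $\OPT$ is its optimal value. The input consists of $\Delta>0$, the ordered
refinement tree of $\TT$, and the integrals of $\alpha$ over the cells. We count
arithmetic operations, comparisons, roundings to integers, and memory accesses.
For rational input, all numbers that occur have polynomial length. Constants in
$O(\cdot)$ depend only on $d$, $M$, and $\bar c$.

For a step control $\omega$, let $P(\omega;A)$ be the area of the interfaces
between different modes in the interior of $A$. Let $P_\nu(\omega;A)$ be the
part that is normal to $v_\nu$, and let $P(\omega)=P(\omega;\Omega)$, so that
$P(\omega)\le J(\omega)$. We repeatedly use the following fact. If $A$ is an
axis-parallel box, then the lines in direction $v_\nu$ along which $\omega|_A$ is
not constant have a cross section of measure at most $P_\nu(\omega;A)$.

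For a cube $Q$, let $\osc(Q)\coloneqq\min_i\lambda(\{\omega\ne i\}\cap Q)$. A
minimizing $i$ is a \emph{majority mode} of $Q$. The next lemma collects
elementary forms of the Poincar\'e inequality. Its third part is a simple variant
of the weighted inequality in \cite{boas}.

\begin{lemma}\label{lem:poincare}
Let $\omega$ be a step control and $Q\subset\Omega$ an axis-parallel cube of
side $h$.
\begin{enumerate}
\item $\osc(Q)\le hP(\omega;Q)$.
\item If $Q'=Q+hv_\nu\subset\Omega$, and $i\ne i'$ are majority modes of $Q$ and
$Q'$, respectively, then $P(\omega;Q\cup Q')\ge h^{d-1}/2$.
\item If $Q^-$ is the concentric cube of side $h-2h'$ with $0<h'\le h/4$, then
$\osc(Q)\le2^d\big(hP(\omega;Q^-)+h'P(\omega;Q)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Independent uniform points $x,x'\in Q$ satisfy
\begin{gather}\label{eq:twopoints}
h^{-d}\osc(Q)\le\Pr[\omega(x)\ne\omega(x')]\le2h^{-d}\osc(Q).
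\end{gather}
We pass from $x$ to $x'$ one coordinate at a time. Step $\nu$ follows a uniformly
distributed line in direction $v_\nu$, so it changes the mode with probability at
most $h^{1-d}P_\nu(\omega;Q)$. This proves the first claim.

In the second claim, every $x\in Q$ satisfies $\omega(x)\ne i$, or
$\omega(x+hv_\nu)\ne i'$, or $\omega(x)\ne\omega(x+hv_\nu)$. Therefore
\[ h^d\le\osc(Q)+\osc(Q')+hP(\omega;Q\cup Q')\le2hP(\omega;Q\cup Q'). \]

For the third claim, let $i$ be a majority mode of $Q^-$. Let $R_\nu$ arise from
$Q^-$ by extending the first $\nu$ coordinates to their range in $Q$, and let
$a_\nu=\lambda(\{\omega\ne i\}\cap R_\nu)$. Then $a_0\le hP(\omega;Q^-)$. The set
$R_\nu\setminus R_{\nu-1}$ consists of two slabs. When they are shifted inward by
$h'$, they sweep disjoint boxes and end up in $R_{\nu-1}$. Thus
$a_\nu\le2a_{\nu-1}+h'P_\nu(\omega;Q)$, and the claim follows from
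$\osc(Q)\le a_d$.
\end{proof}

The second estimate shows that a feasible control of small cost is close to
$\alpha$ in $L^1$.

\begin{lemma}\label{lem:l1}
Let $\omega$ be a step control with $D(\alpha,\omega)\le\Delta<1$. Let $s$ be the
largest dyadic number with $s^d\le\Delta$. Let $\bar\omega$ equal a majority mode
of $\omega$ on each dyadic cube of side $s$. Then
\[ \lambda(\{\omega\ne\bar\omega\})+\int_\Omega\big(1-\alpha_{\bar\omega(x)}(x)\big)\dd x
=O\big(sP(\omega)+\Delta\big). \]
\end{lemma}
\begin{proof}
A \emph{jump} is a pair of dyadic cubes of side $s$ that share a facet and on
which $\bar\omega$ differs. Every point lies in at most $2d$ pairs of such
neighbors. By Lemma~\ref{lem:poincare}.2, the number $n$ of jumps is at most
$4ds^{1-d}P(\omega)$.

We claim that $\Omega$ splits into $O(1+n)$ intervals on which $\bar\omega$ is
constant. Let $n>0$. Call a dyadic cube \emph{mixed} if $\bar\omega$ is not
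constant on it. Call it \emph{special} if it is the smallest dyadic cube
containing some jump, or if it has at least two mixed children. The mixed cubes
form a tree whose leaves are special of the first kind, so there are at most $2n$
special cubes. The other mixed cubes form at most $2n$ maximal chains, each
leading from its largest cube $Q$ down to a special cube $Q'\subsetneq Q$.

The set $Q\setminus Q'$ contains no jump, because all special subcubes of $Q$ lie
in $Q'$. It is a union of slabs, with at least one slab normal to each axis, and
slabs for different axes overlap. Since $d\ge2$, it is connected through facets,
so $\bar\omega$ is constant on it. It consists of at most two intervals. These
sets and the non-mixed children of special cubes partition $\Omega$, which proves
the claim.

If $\bar\omega=i$ on an interval $I$, then \eqref{eq:interval} gives
$\int_I(1-\alpha_i)\le\lambda(\{\omega\ne i\}\cap I)+2\Delta$. We sum over the
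intervals and use $\lambda(\{\omega\ne\bar\omega\})\le sP(\omega)$ from
Lemma~\ref{lem:poincare}.1. Finally, $\Delta n=O(sP(\omega))$ because
$\Delta<(2s)^d$.
\end{proof}

\section{Decomposition of Non-uniform Rounding Grids}\label{sec:core}
This section gives a scheme whose runtime is linear in $N$ and quasi-polynomial in
\[ \theta\coloneqq\Delta/\vmin(\TT). \]
We rescale so that the smallest cells are unit cubes. Thus $\Omega=[0,2^L)^d$ and
$\Delta=\theta$ within this section. We also replace $\alpha$ by its cell
averages, which does not change the feasible set. Let $\ell\ge0$ be the least
integer such that $s\coloneqq2^\ell$ satisfies $s^d\ge8\theta$.

\subsection{Hyperplane Classes and Ports}
Let $k$ be a positive integer.

\begin{definition}
Let $t=2^j(2m+1)<2^L$ with integers $j,m\ge0$. The hyperplane $\{x_\nu=t\}$ has
\emph{level} $j$ and \emph{class} $m\bmod k$. Within $\Omega$, it is tiled by
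facets of dyadic cubes of side $2^{\min\{j,\ell\}}$. These facets are its
\emph{ports}, and they inherit its level and class. A port is \emph{free} if
$j<\ell$ and \emph{fixed} otherwise. We denote by $Q_p$ and $Q_p'$ the lower and
the upper dyadic cube that have the port $p$ as a facet.
\end{definition}

Each hyperplane belongs to exactly one class, and yet every class contains, for
every $j$, hyperplanes of level $j$ at the spacing $2k\cdot2^j$. This is the
property that we exploit.

For a class $r\in\{0,\ldots,k-1\}$ we define a graph $G_r$. Its vertices are the
dyadic unit cubes and the free ports of class $r$. Two unit cubes are joined if
they are consecutive in the dyadic order. They are also joined if they share a
facet that does not lie in a hyperplane of class $r$. A port is joined to every
unit cube that has a facet in it.

Recall that a tree decomposition of a graph assigns sets of vertices, called
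bags, to the nodes of a tree. Every edge must lie in a bag, and the bags that
contain a given vertex must form a nonempty subtree. Its width is the largest bag
size minus one, and the treewidth is the least possible width.

\begin{lemma}\label{lem:tw}
The graph $G_r$ has treewidth $O(k^{d-1})$, uniformly in $L$, $\ell$, and the
dyadic order.
\end{lemma}
\begin{proof}
We build a binary tree of boxes with root $\Omega$ in phases $j=L-1,\ldots,0$. In
phase $j$ we cut boxes, one cut at a time, along hyperplanes of level $j$ and
class $r$, until no such hyperplane meets the interior of a box. After phase $j$
all sides are at most $2k\cdot2^j$. Hence the boxes that occur during phase $j$
have corners in $2^j\Z^d$ and sides at most $4k\cdot2^j$. A final phase cuts the
remaining boxes arbitrarily into unit cubes. Its boxes satisfy the same bounds
with $j=0$.

For a box $X$ of the tree, let $\Gamma(X)$ consist of
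\begin{enumerate}
\item the unit cubes in $X$ that are joined to a unit cube outside $X$, and
\item the free ports of class $r$ that overlap $\partial X$ in positive area.
\end{enumerate}

\textbf{Size of $\Gamma(X)$:} Let $X\ne\Omega$ be created in phase $j$, and
measure lengths in units of $2^j$. The box $X$ is the disjoint union of its
maximal dyadic subcubes, which have sides $2^i$ with $i\ge0$. The parent of such
a subcube is not contained in $X$, so the subcube lies within distance $2^{i+1}$
of $\partial X$ in the maximum norm. By comparing volumes, the number of maximal
subcubes is at most
\[ \sum_{i\ge0}2d(4k)^{d-1}2^{i+1}2^{-id}=O(k^{d-1}). \]
Each of them is an interval. Thus only $O(k^{d-1})$ unit cubes of $X$ have their
predecessor or successor outside $X$.

Before the final phase, $\partial X$ lies in $\partial\Omega$ and in hyperplanes
of class $r$ and level at least $j$. Then no other edge between unit cubes leaves
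$X$. The free ports in these hyperplanes have side at least one in the present
units, so $O(k^{d-1})$ of them overlap $\partial X$. In the final phase,
$\partial X$ consists of $O(k^{d-1})$ unit facets, each of which accounts for at
most one further cube and one port. In all cases $|\Gamma(X)|=O(k^{d-1})$.

\textbf{The decomposition:} A node with children $X'$ and $X''$ receives the bag
$\Gamma(X')\cup\Gamma(X'')$. A leaf $q$ receives $\{q\}\cup\Gamma(q)$. An edge
between unit cubes lies in the bag of the node that separates them. An edge
between a unit cube and a port lies in a leaf bag.

For a unit cube $q$, the nodes $X$ with $q\in\Gamma(X)$ form an initial part of
the path from the leaf $q$ to the root. Hence the bags containing $q$ form a
subtree. A free port $p$ of level $j$ is not divided before the end of phase $j$.
There is thus a unique node $X_p$ that is cut along the hyperplane of $p$ and
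contains $Q_p\cup Q_p'$. Every $X$ with $p\in\Gamma(X)$ is a proper descendant of
$X_p$. Its parent $Y$ either equals $X_p$ or lies on one side of this hyperplane,
in which case $p\in\Gamma(Y)$. So the bags containing $p$ form a subtree with
root $X_p$.
\end{proof}

\subsection{Algorithm Statement and Description}
A cell of $\TT$ is \emph{large} if its side is at least $s$, and \emph{small}
otherwise. If a feasible control has the mode $i$ on a large cell $T$, then
\eqref{eq:interval} gives $\int_T\alpha_i\ge\lambda(T)-2\theta\ge\frac34\lambda(T)$.
The modes of the large cells are therefore determined by $\alpha$. We call a unit
facet \emph{variable} if it separates two cells, at least one of which is small.
There are at most $2ds^{d-1}N$ variable facets. The cost of all other facets is a
known constant on the feasible set.

Every port $p$ gets a mode $y_p$. For a fixed port, $y_p$ is a prescribed
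maximizer of $i\mapsto\int_{Q_p}\alpha_i$. For a free port, $y_p$ is an
optimization variable. We define $J_r(\omega,y)$ by modifying $J(\omega)$ on the
variable facets in hyperplanes of class $r$. If such a facet lies in the port $p$
and separates the modes $i$ and $i'$, then its cost $c(i,i')$ is replaced by
\[ \bar c\,\big(\mathbf 1_{i\ne y_p}+\mathbf 1_{i'\ne y_p}\big). \]
This is at least $c(i,i')$, so $J(\omega)\le J_r(\omega,y)$. The two cells now
interact only through $y_p$. The constraints are left as they are.

\begin{algorithm}[h]
\caption{Rounding by Decomposition}\label{alg:core}
\KwData{Relaxed control $\alpha$, dyadic grid $\TT$, tolerance $\Delta$, accuracy $\eps\in(0,1]$.}
$k\gets\lceil20d\bar c(\ell+1)/\eps\rceil$\\
\For{$r=0,\ldots,k-1$}{
Compute a minimizer $(\omega^r,y^r)$ of $J_r$ over all feasible $\omega$ and all
modes of the free ports by dynamic programming, or report infeasibility.}
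\KwResult{A control $\omega^r$ with the least value of $J$.}
\end{algorithm}

\subsection{Proof of the Guarantee and the Runtime of Algorithm~\ref{alg:core}}

\begin{theorem}\label{thm:core}
Algorithm~\ref{alg:core} decides whether \eqref{eq:scarp} is feasible. If so, it
returns a feasible control of cost at most $(1+\eps)\OPT$. It requires
\[ N\exp\big(O(\eps^{1-d}\log^d(2+\theta))\big) \]
operations. The same statements hold if \eqref{eq:scarp} has an additional
constraint $D(\tilde\alpha,\omega)\le\tilde\Delta$, where the relaxed control
$\tilde\alpha$ and the tolerance $\tilde\Delta$ are arbitrary.
\end{theorem}
\begin{proof}
\textbf{Guarantee:} Let $\omega$ be optimal. For every free port $p$ we choose
$y_p$ as a majority mode of $\omega$ on $Q_p$. We claim that every port $p$, of
side $h$ say, satisfies
\begin{gather}\label{eq:port}
\lambda(\{\omega\ne y_p\}\cap Q_p)\le4hP(\omega;Q_p).
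\end{gather}
This follows from Lemma~\ref{lem:poincare}.1 if $p$ is free or if
$\osc(Q_p)\ge h^d/4$. In the remaining case $h=s$, and the majority mode $i$ of
$Q_p$ satisfies $\int_{Q_p}\alpha_i>\frac34s^d-2\theta\ge\frac12s^d$ by
\eqref{eq:interval}. Then $y_p=i$, and Lemma~\ref{lem:poincare}.1 applies again.

Let $m_p$ count the unit cubes that have a facet in $p$ and on which
$\omega\ne y_p$. We split $Q_p\cup Q_p'$ into columns of $2h$ unit cubes normal to
$p$. Each column contributes at most two to $m_p$. If it contributes at all, then
it contains an interface or $\omega\ne y_p$ holds on the whole column. With
\eqref{eq:port} we obtain
\[ m_p\le2P(\omega;Q_p\cup Q_p')+\frac2h\lambda(\{\omega\ne y_p\}\cap Q_p)
\le10P(\omega;Q_p\cup Q_p'). \]
For each of the $d$ directions and each of the $\ell+1$ possible sides of a port,
a point lies in at most two of the sets $Q_p\cup Q_p'$. Hence
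$\sum_pm_p\le20d(\ell+1)P(\omega)$. Every port has exactly one class, so some
class $r$ satisfies
\[ J(\omega^r)\le J_r(\omega^r,y^r)\le J_r(\omega,y)
\le J(\omega)+\frac{\bar c}{k}\sum_pm_p\le(1+\eps)\OPT. \]

\textbf{Runtime:} For the cell $T_n$ we use one variable $(i_n,z_n)$. Here $i_n$
is its mode, and $z_n\in\Z^M$ represents the integral of $\omega$ over
$T_1\cup\dots\cup T_n$. The tolerance restricts $z_n$ to at most $(2\theta+1)^M$
values. An additional constraint only excludes some of these. The remaining
constraints are $z_n=z_{n-1}+\lambda(T_n)e_{i_n}$ with $z_0=0$. We also use the
variable $y_p$ for each free port of class $r$ that contains a variable facet.

Minimizing $J_r$ now amounts to minimizing a sum of $O(s^{d-1}N)$ terms with
values in $\R\cup\{\infty\}$, each depending on at most two variables. The terms
can be listed with $N(2+\theta)^{O(1)}$ operations by a top-down traversal of the
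refinement tree, in which each node derives pointers to its neighbors of at least
the same size from those of its parent.

Join two variables if they occur in a common term. The resulting graph is a minor
of $G_r$: the unit cubes of each cell form a path in $G_r$, which we contract, and
then we delete what is not needed. Treewidth does not increase under taking
minors, so this graph has treewidth at most $w=O(k^{d-1})$ by
Lemma~\ref{lem:tw}.

For a graph with $n$ vertices and treewidth at most $w$, a tree decomposition of
width at most $2w+1$ can be computed in time $2^{O(w)}n$ \cite{korhonen}. If each
variable has at most $R\ge2$ values, then nonserial dynamic programming
\cite{bertele} along this decomposition minimizes the sum with $R^{O(w)}n$
operations. We have $R\le M(2\theta+1)^M$, $s^d=O(1+\theta)$, and
$k=O(\eps^{-1}\log(2+\theta))$. The $k$ iterations together satisfy the claimed
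bound.
\end{proof}

\begin{remark}\label{rem:exact}
The proof does not use the triangle inequality for $c$. It also gives an exact
algorithm. For $k=2^L$, the class $k-1$ is empty and $J_{k-1}=J$. On uniform
grids, \eqref{eq:scarp} can thus be solved with $(2+\theta)^{O(N^{1-1/d})}$
operations.
\end{remark}

\section{Coarsening and Arbitrary Tolerances}\label{sec:coarse}
We return to $\Omega=[0,1)^d$. If $\theta$ is large, we want to merge fine cells
before calling Algorithm~\ref{alg:core}. We must show that the coarser grid still
carries a feasible control of almost optimal cost. The randomness below serves
only this existence proof.

For $\eps\in(0,1]$, let $m$ be the least power of two with
$m\ge2^{d+2}d\bar c/\eps$, and let $\gamma\coloneqq m^{-m}$. Then
\begin{gather}\label{eq:gamma}
\log(1/\gamma)=O\big(\eps^{-1}\log(2/\eps)\big).
\end{gather}
For a given dyadic $b\le1$, we call the dyadic cubes of side $b$ \emph{blocks}. A
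random step control is \emph{blockwise independent} if it has finitely many
realizations and its restrictions to the blocks are independent.

\subsection{Sampling and Selection}

\begin{lemma}\label{lem:sample}
Let $\omega$ be a control on $\TT$. There is a blockwise independent control $\xi$
on $\TT[\gamma b]$ such that $\E J(\xi)\le(1+\eps)J(\omega)$ and
$\E\int_B\xi=\int_B\omega$ for every block $B$.
\end{lemma}
\begin{proof}
For $h\in\{b,b/m,\ldots,b/m^{m-1}\}$, let $S_h$ be the set of points whose
distance to the boundary of their block lies strictly between $h/m$ and $h$.
These $m$ sets are disjoint, so we can fix $h$ with
$P(\omega;S_h)\le P(\omega)/m$. Let $\mathcal Q$ be the family of dyadic cubes of
side $h$ that touch the boundary of their block. We apply
Lemma~\ref{lem:poincare}.3 with $h'=h/m$. For $q\in\mathcal Q$, the interior of
$q^-$ lies in $S_h$. Hence
\begin{gather}\label{eq:shell}
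\sum_{q\in\mathcal Q}\osc(q)\le2^{d+1}hP(\omega)/m.
\end{gather}

For the blocks $B$, draw independent uniform points $u_B\in[0,h)^d$. On each
dyadic cube $z+[0,h)^d\subset B$, set $\xi=\omega(z+u_B)$. Then $\xi$ is blockwise
independent and has the required expected integrals. It equals $\omega$ on all
cells of side at least $h$. So it is a control on $\TT[h]$, and thus on
$\TT[\gamma b]$.

Consider dyadic cubes $q$ and $q'=q+hv_\nu$ of side $h$ with sample points $x$ and
$x'$. The cost of their common facet is at most
\[ h^{d-1}c\big(\omega(x),\omega(x+hv_\nu)\big)
+h^{d-1}\bar c\,\mathbf 1_{\omega(x+hv_\nu)\ne\omega(x')}. \]
Over all pairs, the expectations of the first terms add up to
\[ \sum_{\nu=1}^d\frac1h\int_{\Omega\cap(\Omega-hv_\nu)}
c\big(\omega(x),\omega(x+hv_\nu)\big)\dd x\le J(\omega). \]
Indeed, by the triangle inequality the integrand is at most the sum of the costs
of the jumps along the segment from $x$ to $x+hv_\nu$, and on each line a given
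jump is crossed for a set of starting points of length at most $h$.

The second term vanishes if $q$ and $q'$ lie in the same block. Otherwise
$q'\in\mathcal Q$, and $x+hv_\nu$ and $x'$ are independent and uniform in $q'$. By
\eqref{eq:twopoints}, the expectation of the term is at most
$2\bar c\osc(q')/h$. Each cube occurs as $q'$ at most $d$ times. By
\eqref{eq:shell}, the second terms contribute at most
$2^{d+2}d\bar cP(\omega)/m\le\eps J(\omega)$.
\end{proof}

The next lemma adapts the linear dependence argument of B\'ar\'any and Grinberg
\cite{barany} so that it also controls the switching cost.

\begin{lemma}\label{lem:select}
Let $\xi$ be blockwise independent. Let $\beta$ be a relaxed control with
$\int_B\beta=\E\int_B\xi$ for every block $B$. Then some realization $\omega'$ of
$\xi$ satisfies $J(\omega')\le\E J(\xi)$ and $D(\beta,\omega')\le(2M+1)b^d$.
\end{lemma}
\begin{proof}
We divide the blocks into even and odd ones like a checkerboard. No two even
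blocks share a facet. For fixed distributions on the odd blocks, the expected
cost is therefore jointly affine in the distributions on the even blocks. Call a
block \emph{undecided} if its distribution has at least two atoms.

We visit the even blocks in the dyadic order. Whenever $M+1$ visited blocks are
undecided, we pick two atoms in each and transfer probability between them. The
$M+1$ amounts can be chosen, not all zero, such that the sum of the expected
integrals over these blocks is unchanged, because this imposes $M$ homogeneous
linear equations. After a common change of sign if necessary, the expected cost
does not increase. We scale the amounts until an atom disappears. We repeat this
until at most $M$ visited blocks are undecided, and then proceed to the next
block. At the end, we replace each remaining distribution by one of its atoms
without increasing the expected cost.

Once the first $n$ even blocks have been processed, the sum of their expected
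integrals still has its original value, and all but at most $M$ of them have
their final values. The final sum over these blocks thus differs from the
original one by at most $Mb^d$ in each component. We then treat the odd blocks in
the same way. The total deviation is at most $2Mb^d$ on initial segments that are
unions of blocks. A part of one further block adds at most $b^d$.
\end{proof}

\subsection{Preserving the Tolerance}
The two lemmas lose a small part of the tolerance. We regain it by first moving
$\omega$ slightly towards $\alpha$. Lemma~\ref{lem:l1} shows that this is cheap.

\begin{proposition}\label{prp:coarse}
Let $\omega$ be a control on $\TT$ with $D(\alpha,\omega)\le\Delta<1$. Let $b$ be
the largest dyadic number with $(2M+1)b^d\le\eps^2\Delta$.
\begin{enumerate}
\item There is a control $\omega'$ on $\TT[\gamma b]$ with
$D(\alpha,\omega')\le(1+\eps)\Delta$ and $J(\omega')\le(1+\eps)J(\omega)$.
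\item There is a control $\omega'$ on the uniform grid of side $\gamma b$ with
$D(\alpha,\omega')\le\Delta$ and
\[ J(\omega')\le J(\omega)+O(\eps)\big(J(\omega)+\Delta^{1-1/d}\big). \]
If $\vol(\TT)\le b^d$, then $\omega'$ is also a control on $\TT[\gamma b]$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\xi$ be given by Lemma~\ref{lem:sample}. The first claim follows from
Lemma~\ref{lem:select} with $\beta=\omega$.

For the second claim, let $\eta=\eps^2$. For every block $B$, draw a mode $a_B$
from the probability vector $b^{-d}\int_B\alpha$. With probability $\eta$,
overwrite $\xi$ on $B$ by the constant $a_B$. All these choices are independent of
each other and of $\xi$. The resulting control $\zeta$ is blockwise independent
and constant on the dyadic cubes of side $\gamma b$. If $\vol(\TT)\le b^d$, then
blocks are unions of cells and $\zeta$ is a control on $\TT[\gamma b]$.

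Lemma~\ref{lem:select} applies to $\zeta$ with $\beta=(1-\eta)\omega+\eta\alpha$.
It yields $\omega'$ with $J(\omega')\le\E J(\zeta)$ and
\[ D(\alpha,\omega')\le D(\alpha,\beta)+(2M+1)b^d\le(1-\eta)\Delta+\eta\Delta=\Delta. \]

It remains to bound $\E J(\zeta)$. Overwriting $B$ can raise the cost only on the
part of $\partial B$ where the inner trace of $\xi$ differs from $a_B$. By
considering axis-parallel lines through $B$, we see that this part has area at
most
\[ 2P(\xi;B)+\frac{2d}{b}\lambda(\{\xi\ne a_B\}\cap B). \]
Let $s\ge b$ and $\bar\omega$ be as in Lemma~\ref{lem:l1}, and let $i$ be the mode
of $\bar\omega$ on $B$. Since $\xi\ne a_B$ implies $\xi\ne i$ or $a_B\ne i$,
\[ \E\lambda(\{\xi\ne a_B\}\cap B)\le\lambda(\{\omega\ne i\}\cap B)+\int_B(1-\alpha_i)\dd x. \]
Summing over the blocks and using Lemma~\ref{lem:l1}, we get
\[ \E J(\zeta)\le(1+2\eta\bar c)\,\E J(\xi)+O\Big(\frac\eta b\big(sP(\omega)+\Delta\big)\Big). \]
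Now $s\le\Delta^{1/d}$ and $\eta/b=O(\eps^{2-2/d}\Delta^{-1/d})$. The claim follows
because $2-2/d\ge1$.
\end{proof}

The additive term matters if the optimal cost is much smaller than
$\Delta^{1-1/d}$. In this case an optimal control is constant outside a small set,
and we coarsen at the scale of this set. Let
\[ g\coloneqq4M+2,\qquad K\coloneqq2M+2+Mg. \]
For dyadic $\eps,\sigma\le1$, let $\TT_\sigma\coloneqq\TT[\gamma\eps\sigma]$ if
$\vol(\TT)\le(\eps\sigma)^d$, and let $\TT_\sigma\coloneqq\TT$ otherwise.

\begin{proposition}\label{prp:small}
There is $\kappa>0$, depending only on $d$ and $M$, with the following property.
Let $\eps\le1$ be dyadic. Let $\omega$ be a control on $\TT$ with
$D(\alpha,\omega)\le\Delta<1$ and $0<P(\omega)\le\kappa\Delta^{1-1/d}$. Then there
are a mode $i$, a dyadic $\sigma$ with $\vmin(\TT)\le\sigma^d\le1$, and a control
$\omega'$ on $\TT_\sigma$ such that
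\[ D(\alpha,\omega')\le\Delta,\qquad D(e_i,\omega')\le K\sigma^d,\qquad
J(\omega')\le(1+O(\eps))J(\omega). \]
\end{proposition}
\begin{proof}
Let $\sigma$ be the least dyadic number with $\sigma^{d-1}>2P(\omega)$. Then
$\sigma^{d-1}\le2^dP(\omega)$. We choose $\kappa$ so small that this implies
\begin{gather}\label{eq:kappa}
(2M+1)K\sigma^d\le\Delta.
\end{gather}
In particular $\sigma<1$. The interfaces of $\omega$ contain a facet of a cell, so
$\sigma^d\ge\vmin(\TT)$. By Lemma~\ref{lem:poincare}.2, all dyadic cubes of side
$\sigma$ have the same majority mode $i$. Lemma~\ref{lem:poincare}.1 then gives
$\lambda(\{\omega\ne i\})\le\sigma P(\omega)\le\sigma^d$. Note that
$D(e_i,\omega')=\lambda(\{\omega'\ne i\})$ for every step control $\omega'$. If
$\vol(\TT)>(\eps\sigma)^d$, we can thus take $\omega'=\omega$.

Otherwise we use blocks of side $b=\eps\sigma$, which are unions of cells.
Lemmas~\ref{lem:sample} and~\ref{lem:select} give a control $\hat\omega$ on
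$\TT_\sigma$ with $J(\hat\omega)\le(1+\eps)J(\omega)$ and
$D(\omega,\hat\omega)\le(2M+1)b^d$. In particular,
$\lambda(\{\hat\omega\ne i\})\le(2M+2)\sigma^d$.

Call a block $B$ \emph{good} if $\lambda(\{\hat\omega\ne i\}\cap B)\le b^d/(2M)$.
The other blocks have total volume at most $2MK\sigma^d$. By \eqref{eq:kappa}, at
least $K-1\ge Mg$ of the first $\lfloor\Delta/b^d\rfloor$ blocks are good. For
every mode $j\ne i$, we overwrite $g$ of them by $j$, using different blocks for
different modes. Let $\omega'$ be the result. The cost grows by
$O(b^{d-1})=O(\eps)P(\omega)$, and $\lambda(\{\omega'\ne i\})\le K\sigma^d\le\Delta$.

It remains to check the tolerance on $\Omega_t$. This is trivial for
$t\le\Delta$, so let $t>\Delta$. Then $\Omega_t$ contains all overwritten blocks.
The overwriting increases the volume of each mode $j\ne i$ by at least
\[ gb^d-(M-1)g\frac{b^d}{2M}\ge(2M+1)b^d. \]
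Hence $\int_{\Omega_t}\omega_j'\ge\int_{\Omega_t}\omega_j$ for all $j\ne i$, and
consequently $\int_{\Omega_t}\omega_i'\le\int_{\Omega_t}\omega_i$. The feasibility
of $\omega$ shows that $\int_{\Omega_t}(\alpha_j-\omega_j')$ and
$\int_{\Omega_t}(\omega_i'-\alpha_i)$ are at most $\Delta$. The negatives of these
integrals are at most $\lambda(\{\omega'\ne i\})\le\Delta$.
\end{proof}

\subsection{The Approximation Scheme}
Algorithm~\ref{alg:main} covers both cases. In its loop, the constant control
$e_i$ takes the role of the relaxed control. The runtime of these calls is thus
governed by $K\sigma^d$ and not by $\Delta$.

\begin{algorithm}[h]
\caption{Approximation Scheme for SCARP}\label{alg:main}
\KwData{Relaxed control $\alpha$, dyadic grid $\TT$, tolerance $\Delta$, dyadic accuracy $\eps\le1$.}
\lIf{a constant control is feasible}{return it}
$b\gets$ largest dyadic number with $(2M+1)b^d\le\eps^2\Delta$\\
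\lIf{$\vol(\TT)>b^d$}{return the result of Algorithm~\ref{alg:core} for $(\alpha,\TT,\Delta,\eps)$}
Run Algorithm~\ref{alg:core} for $(\alpha,\TT[\gamma b],\Delta,\eps)$.\\
\For{$i\in[M]$ and dyadic $\sigma$ with $\vmin(\TT)\le\sigma^d\le1$}{
Run Algorithm~\ref{alg:core} for $(e_i,\TT_\sigma,K\sigma^d,\eps)$ with the
additional constraint $D(\alpha,\omega)\le\Delta$.}
\KwResult{The cheapest control found, or ``infeasible'' if none was found.}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\TT$ be a dyadic grid with $N$ cells, let $\eps\in(0,1]$, and let
\[ \varrho\coloneqq\max\Big\{1,\frac{\min\{\Delta,\vol(\TT)\}}{\vmin(\TT)}\Big\}, \]
so that $\varrho=1$ on uniform grids.
\begin{enumerate}
\item With $N\exp\big(O(\eps^{-2d}+\eps^{1-d}\log^d\varrho)\big)$ operations, one can
decide whether \eqref{eq:scarp} is feasible and, if so, compute a feasible control
of cost at most $(1+\eps)\OPT$.
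\item If \eqref{eq:scarp} is feasible, then $N\exp(O(\eps^{-2d}))$ operations
suffice to compute a control $\omega$ on $\TT$ with
$D(\alpha,\omega)\le(1+\eps)\Delta$ and $J(\omega)\le(1+\eps)\OPT$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to obtain the factor $1+O(\eps)$ for dyadic $\eps$, since we can
decrease $\eps$ by a constant factor. A feasible constant control is optimal, so
we assume that there is none. Then $\Delta<1$, and every feasible control has
$P(\omega)>0$.

For the first claim we use Algorithm~\ref{alg:main}. Every control that it finds
is feasible for \eqref{eq:scarp}. If $\vol(\TT)>b^d$, then
$\Delta=O(\eps^{-2})\vol(\TT)$. Hence $\theta=O(\eps^{-2}\varrho)$, and the claim
follows from Theorem~\ref{thm:core}.

Let $\vol(\TT)\le b^d$, so that $\varrho=\vol(\TT)/\vmin(\TT)$. Suppose that
\eqref{eq:scarp} is feasible, and let $\omega$ be optimal. If
$P(\omega)>\kappa\Delta^{1-1/d}$, then Proposition~\ref{prp:coarse}.2 shows that the
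instance on $\TT[\gamma b]$ has a feasible control of cost at most
$(1+O(\eps))\OPT$. Otherwise Proposition~\ref{prp:small} shows this for one of the
instances in the loop. Theorem~\ref{thm:core} now gives the guarantee.

In every call, the ratio of the tolerance to the smallest cell volume is
$O((\gamma\eps)^{-d}\varrho)$. For calls on a grid $\TT[\cdot]$, this follows from
the definitions of $b$ and $\TT_\sigma$. In the remaining calls we have
$\sigma^d<\eps^{-d}\vol(\TT)$. By Theorem~\ref{thm:core}, \eqref{eq:gamma}, and
$\log^d(2/\eps)=O(1/\eps)$, each call needs
$\exp(O(\eps^{-2d}+\eps^{1-d}\log^d\varrho))$ operations per cell.

We count the cells. The grids $\TT_\sigma$ with
$(\gamma\eps\sigma)^d\ge\vol(\TT)$ are uniform. Their sizes form a geometric
progression with sum at most $2N$. There are
$O(\log\varrho+\log(1/(\gamma\eps)))$ other values of $\sigma$, each with at most
$N$ cells. All these grids are given by top parts of the refinement tree, at whose
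nodes the integrals of $\alpha$ can be stored in advance. This proves the first
claim.

For the second claim we run Algorithm~\ref{alg:core} for
$(\alpha,\TT[\gamma b],(1+\eps)\Delta,\eps)$. Here $\theta=O(\eps^{-2}\gamma^{-d})$,
and the guarantee follows from Proposition~\ref{prp:coarse}.1 and
Theorem~\ref{thm:core}.
\end{proof}

Proposition~\ref{prp:coarse} also limits what any refinement strategy can gain.
Let $\OPT_*$ be the infimum of $J(\omega)$ over all step controls with
$D(\alpha,\omega)\le\Delta$, that is, over all dyadic grids for the given order.
Such controls exist: apply Lemma~\ref{lem:select} to small blocks with constant
modes drawn from the block averages of $\alpha$.

\begin{corollary}\label{cor:gridfree}
Let $\Delta<1$ and $\eps\in(0,1]$. There is a uniform grid with at most
$\Delta^{-1}\exp(O(\eps^{-1}\log(2/\eps)))$ cells that carries, for every relaxed
control $\alpha$, a control $\omega$ with
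\[ D(\alpha,\omega)\le\Delta\quad\text{and}\quad
J(\omega)\le(1+\eps)\OPT_*+\eps\Delta^{1-1/d}. \]
Given the cell integrals of $\alpha$, such a control can be computed with
$\Delta^{-1}\exp(O(\eps^{-2d}))$ operations.
\end{corollary}
\begin{proof}
The uniform grid in Proposition~\ref{prp:coarse}.2 depends on neither $\alpha$,
$\omega$, nor $\TT$. We apply the proposition along a minimizing sequence, run
Algorithm~\ref{alg:core} on this grid, and rescale $\eps$.
\end{proof}

Lemma~\ref{lem:poincare}.1 with $Q=\Omega$ gives
$\OPT_*\ge\min_i\int_\Omega(1-\alpha_i)-\Delta$. The additive term is therefore
negligible as $\Delta\to0$, unless $\alpha$ equals a single mode almost everywhere.

\section{Hardness of Switching Cost Aware Rounding}\label{sec:hard}
We now consider uniform grids with $\Delta=\theta\vol(\TT)$. For $\theta<1/2$, the
constraints determine the number of cells of each mode in every initial segment,
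so at most one control is feasible. Hardness begins at $\theta=1/2$, and no choice
of dyadic order avoids it.

\begin{theorem}\label{thm:hard}
Let $d\ge2$, and fix a dyadic order that can be listed on uniform grids in time
polynomial in $N$. Then \eqref{eq:scarp} on uniform grids is strongly NP-hard
\begin{enumerate}
\item for $M=2$, $c(1,2)=1$, and every fixed rational $\theta\in[1/2,1)$, and
\item for $M=4$, switching costs in $\{1,dN\}$, and every fixed rational
$\theta\ge1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We reduce from the computation of the size $\vc(G)$ of a minimum vertex cover of a
graph $G$, which is NP-hard \cite{karp}. Let $G$ have the vertices $1,\ldots,n$ and
the edges $\{u_j,w_j\}$ with $u_j<w_j$ for $j\in[\mu]$, where $\mu\ge1$. We scale
the cells to unit size and begin with $d=2$ and $M=2$. Mode $1$ is called black and
mode $2$ white.

\textbf{Layout:} A \emph{tile} is a dyadic square of four cells. Tiles are indexed
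by their horizontal and vertical positions $(a,b)$ with $a,b\ge0$.
\begin{itemize}
\item The \emph{row} of the vertex $u$ consists of the tiles $(a,2u)$ with
$1\le a\le2\mu$.
\item The \emph{column} of the edge $j$ consists of the tiles $(2j,b)$ with
$2u_j\le b\le2w_j$.
\item The two \emph{pins} of the edge $j$ are the top right cell of the tile
$(2j,2u_j-1)$ and the bottom right cell of the tile $(2j,2w_j+1)$.
\end{itemize}
Tiles in rows or columns are \emph{active}. Rows and columns may cross. A grid with
$N=O((n+\mu)^2)$ cells contains the layout and a surrounding frame of unused tiles.

In each active tile, we set $\alpha_1=1/2$ on the first and on the last of its four
cells in the dyadic order. We set $\alpha_1=1$ on the pins and $\alpha_1=0$ on all
other cells.

\textbf{Feasible controls:} The constraints for the two modes are equivalent. The
partial sums of $\alpha_1$ over the cells are integers, except after the first,
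second, and third cell of an active tile, where they are half-integers. Since
$\theta<1$, the partial sums of $\omega_1$ must match the integer ones. Thus the
pins are black, all other cells outside active tiles are white, and every active
tile has exactly one black cell, its \emph{particle}. Since $\theta\ge1/2$, every
placement of the particles in their tiles is feasible.

A \emph{contact} is a pair of black cells with a common facet. The number $Z$ of
black cells is fixed, and none of them touches $\partial\Omega$. Hence
$J=4Z-2\cdot\#\text{contacts}$. We claim that the maximum number of contacts is
$F-\vc(G)$, where $F=n\mu+\sum_j(w_j-u_j+1)$. This gives
\begin{gather}\label{eq:reduction}
\OPT=4Z-2F+2\vc(G).
\end{gather}

\textbf{Upper bound on contacts:} Tiles with two odd indices are white, and each pin
lies on the side of its tile that faces its column. Therefore horizontal contacts
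occur only between consecutive particles of a row. Vertical contacts occur only
between consecutive black cells of a column extended by its pins. Each black cell
has at most one horizontal and at most one vertical contact.

The contacts of a row thus form a matching in a path with $2\mu$ nodes. There are at
most $\mu$ of them, and equality forces the particles in all tiles with even $a$ to
lie on the left. Call a vertex \emph{selected} if one of these particles in its row
lies on the right. The row of a selected vertex has at most $\mu-1$ contacts.

The contacts of the extended column $j$ form a matching in a path with
$2(w_j-u_j)+3$ nodes whose ends are the pins. There are at most $w_j-u_j+1$ of them,
and equality requires a contact with a pin. In this case the particle of
$(2j,2u_j)$ or of $(2j,2w_j)$ lies on the right, so $u_j$ or $w_j$ is selected.

The number of contacts is therefore at most $F$ minus the number of selected
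vertices minus the number of edges without a selected endpoint. Adding one endpoint
of each such edge to the selected vertices yields a vertex cover. So there are at
most $F-\vc(G)$ contacts.

\textbf{Attaining the bound:} Let $C$ be a minimum vertex cover. In the row of
$u\notin C$, we pair the tiles with horizontal indices
$\{1,2\},\ldots,\{2\mu-1,2\mu\}$. In the row of $u\in C$, we pair
$\{2,3\},\ldots,\{2\mu-2,2\mu-1\}$ and put the particle of the last tile on the
right. Paired particles are placed on the sides that face each other. For $u\in C$,
all particles with even $a$ then lie on the right.

For each edge we choose an endpoint in $C$. Starting with the pin at this endpoint,
we pair consecutive black cells along the column, again on facing sides. This gives
$w_j-u_j+1$ pairs. Rows prescribe only horizontal positions and columns only vertical
ones, so no conflict arises at crossings.

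We fix any still undetermined coordinate of a particle in a tile with two even
indices arbitrarily. Every pair of particles involves exactly one tile with an odd
index. This tile belongs to no other pair, so the free coordinate of its particle
can be aligned with its partner. A pair containing a pin is already aligned, since
both cells lie on the right. All $F-|C|$ pairs are thus contacts, which proves
\eqref{eq:reduction}.

For $d>2$, tiles are dyadic cubes of side two. We put the layout into one planar
layer of tiles away from $\partial\Omega$, and the pins into the lower position in all
further coordinates. The description of the feasible controls and the upper bound are
unchanged. The bound is attained with all particles in the same lower position. Thus
\eqref{eq:reduction} holds with $2dZ$ in place of $4Z$. This proves the first claim.

\textbf{Arbitrary $\theta$:} Let $q=\lceil\theta\rceil$ and
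$\delta=(\theta-\frac12)/(2q)$. We enlarge the grid such that the first child of
$\Omega$ has at least $2q$ cells, and we move the layout with its frame into another
child. On the first $2q$ cells we set
$\alpha=(\frac12-\delta,\frac12-\delta,\delta,\delta)$. On the other cells we keep the
previous values, with $\alpha_3=\alpha_4=0$. Let $c(1,2)=1$, and let all other
switches cost $dN$.

A control that uses only the modes $1$ and $2$ costs less than $dN$. Every other
feasible control costs at least $dN$, since the constant controls $3$ and $4$ are
infeasible. Consider controls of the first kind, and let $S_i$ denote the partial sums
of $\omega_i-\alpha_i$. Alternating between the modes $1$ and $2$ is feasible on the
first $2q$ cells. From the end of cell $2q$ on, we have $S_3=S_4=\frac12-\theta$ and
$S_1+S_2=2\theta-1$. There the constraints are equivalent to
$|S_1-(\theta-\frac12)|\le\frac12$.

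This forces exactly $q$ black cells among the first $2q$ cells. On the remaining cells
it imposes exactly the constraints of the first claim for the tolerance $\frac12$. The
frame separates the costs of the two parts, and the optimal cost of the first part can
be found by enumerating $2^{2q}$ patterns. Hence $\OPT$ again determines $\vc(G)$.
\end{proof}

We use the exponential time hypothesis (ETH) \cite{ipz} and its gap version (Gap-ETH)
\cite{dinur,manurangsi} through two standard consequences. Both follow from 3-SAT with
boundedly many occurrences per variable by the textbook reduction to vertex cover.
Under ETH, $\vc(G)$ cannot be computed in time $2^{o(n+\mu)}$. Under Gap-ETH, there is
$\delta_0>0$ such that $\vc(G)$ cannot be estimated up to the additive error
$\delta_0(n+\mu)$ in this time.

\begin{corollary}\label{cor:eth}
Consider the instances of Theorem~\ref{thm:hard}.1 with $d=2$. They can be solved
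exactly with $2^{O(\sqrt N)}$ operations, and within the factor $1+\eps$ with
$2^{O(1/\eps)}N$ operations. Under ETH, no exact algorithm runs in time
$2^{o(\sqrt N)}$. Under Gap-ETH, no approximation scheme runs in time
$2^{o(1/\eps)}N^{O(1)}$.
\end{corollary}
\begin{proof}
The upper bounds are Remark~\ref{rem:exact} and Theorem~\ref{thm:core}. The reduction
has $N=O((n+\mu)^2)$, which gives the first lower bound. It also has $\OPT\le2N$. By
\eqref{eq:reduction}, a $(1+\eps)$-approximation determines $\vc(G)$ up to the additive
error $\eps N$. The second lower bound follows by choosing $\eps$ as a sufficiently
small constant multiple of $1/(n+\mu)$.
\end{proof}

\section{Conclusion}
Unless $\mathrm P=\mathrm{NP}$, the exact polynomial algorithm for fixed $M$ whose
absence is noted in \cite{source} does not exist. The linear dependence on $N$ that is
known in one dimension does carry over to every dimension once a factor $1+\eps$ in the
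cost is accepted. If the tolerance is a fixed multiple of the finest cell volume, this
holds on all non-uniform dyadic grids, so the runtime bound decreases in proportion to
the number of cells saved by adaptivity.

The constants in our bounds are large, and we make no claim about practical performance.
One theoretical question also remains. If the grid is prescribed, $\varrho$ is
unbounded, and the tolerance must be met exactly, then our runtime is quasi-polynomial in
$\varrho$. We do not know whether this dependence can be made polynomial.

\end{document}
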